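\documentclass[reqno]{amsart}
\usepackage[marginratio=1:1]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\TV}{\mathrm{TV}}

\title[Slow mixing in total variation]{Slow mixing in total variation for contracting noisy mean-field coupled maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Tenaglia and Tanzi showed that $N$ mean-field coupled Lipschitz maps of the circle, with additive noise whose density $p$ has a large enough lower bound, contract in the Dobrushin-Wasserstein distance at a rate independent of $N$. We determine how much of this survives in total variation. Under their hypothesis the mixing time $\tau_N$ of the full system is $e^{o(N)}$. If $p$ has finite entropy, it is $o(N)$, with no assumption on the modulus of continuity of $p$. Neither bound can be improved, however small the contraction coefficient is. For every sequence $\eps_N\to0$ we construct a Lipschitz system with an unbounded density such that $\tau_N\ge e^{\eps_NN}$ for all large $N$. We also construct a system with $C^\infty$ maps and a continuous, almost uniform density such that $\tau_N\ge\eps_NN$ for infinitely many $N$. The second system runs G\'acs's fault-tolerant cellular automaton in the digits of its mean field. Between the two regimes, if $\int_{\{p>e^s\}}p=O(s^{-\beta})$ with $0<\beta<1$, then $\tau_N=O(N^{1/\beta})$, and this is optimal up to a power of $\log N$.
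\end{abstract}

\maketitle

A large system of weakly interacting units, each subject to strong independent noise, is expected to forget its initial state quickly. What this means depends on how finely the system is observed. Wasserstein distances ignore differences that have been pushed to small spatial scales, whereas total variation sees every scale. A contraction estimate therefore leaves open whether the dynamics destroys information or only makes it smaller.

We study this question for the noisy mean-field coupled maps
\[
x_i^{n+1}=f(x_i^n)+\frac1N\sum_{j=1}^Nh(x_i^n,x_j^n)+\omega_i^n \mod 1,\qquad i=1,\dots,N,
\]
where $f$ and $h$ are Lipschitz and the $\omega_i^n$ are independent with a common density $p\ge c>0$. Tenaglia and Tanzi \cite{TT} proved that, when $c$ is large in terms of the Lipschitz constants, the transfer operator of this chain contracts the Dobrushin-Wasserstein distance by a factor $\kappa<1$ that does not depend on $N$. They deduced uniform-in-time propagation of chaos; see \cite{DR,Vu} for related results on nonlinear Markov chains and \cite{ETT} for expanding maps without noise. Their total variation estimates concern marginals of fixed dimension and require $p$ to have bounded variation. For the full system they point out that Doeblin's argument degenerates exponentially in $N$. Indeed, it bounds the total variation mixing time $\tau_N$ only by $O(c^{-N})$.

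The usual way to pass from a Wasserstein distance to total variation is the one-shot coupling of Roberts and Rosenthal \cite{RR}, developed further by Madras and Sezer \cite{MS}. Eberle and Majka \cite{EM} and Huang, Majka and Wang \cite{HMW} obtain contraction in concave distances that dominate total variation. Applied to our chain, these methods give bounds in terms of the overlap between $p$ and its small translates. When $p$ has bounded variation, one-shot coupling yields $\tau_N=O(\log N)$. The hypothesis of \cite{TT}, however, gives no rate at which this overlap tends to one, and neither does continuity of $p$. This leaves a gap between $\log N$ and essentially exponential growth.

We determine the worst case, and it depends on the integrability of $p$. Theorem \ref{thm1} shows that, whenever $\kappa<1$, one has $\tau_N=e^{o(N)}$ for every density and $\tau_N=o(N)$ for every density of finite entropy. Theorem \ref{thm2} shows that the first bound is optimal for Lipschitz $f,h$ and a density with a single singularity. In that example the initial state can be read, for an almost exponential time, from a number of coordinates that diverges as slowly as we please. The two theorems also identify the exponent $1/\beta$ for an intermediate scale of tail conditions. Theorem \ref{thm3} shows that the bound $o(N)$ is optimal, along a sequence of dimensions, even when $f$ and $h$ are smooth and $p$ is continuous and uniformly close to $1$. In each example one triple $(f,h,p)$ serves all $N$, and $\kappa$ is arbitrarily small. Thus the worst case is the same for continuous densities as for densities of finite entropy.

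The fact that a contraction can store its past in fine digits is classical for singular noise \cite{An}. The difficulty here is that a proportion $c$ of the particles is resampled uniformly at every step, so each particle loses its own past in bounded expected time. Any long memory has to pass through the mean field, which is itself perturbed by the resampled particles. In Theorem \ref{thm2} we hide the memory in an interval so short that resampled particles miss it. A bounded density rules this out. In Theorem \ref{thm3} we use instead a number of spatial scales proportional to $N$, each holding one bit. Only boundedly many particles are available per bit, so errors occur at a positive rate, and weak coupling lets information flow only from coarser to finer scales. We correct the errors by making the digits of the mean field simulate a shifted copy of the automaton of G\'acs \cite{Ga86,Ga01}. We use his theorem as a black box with correlated faults, as is done for a different purpose in \cite{MST}. Without it our proof loses only a factor $\log^4N$ (Remark \ref{nogacs}).

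The upper bound $o(N)$ reflects the same picture. The entropy of $p$ is a sum of contributions from the dyadic scales, and we construct a coupling that in one step crosses, on average, a band of scales of entropy of order $1/N$, however wide that band is. Its ingredients are a version of Mineka's coupling \cite{Mi} and a concave distance with a jump at the origin, as in \cite{EM,HMW}. What is new, as far as we know, is to apply the coupling to a coarse-graining of the noise at an adaptively chosen scale, and to build the distance from the entropy of $p$.

Section \ref{sec1} contains the precise statements. The upper bounds are proved in Section \ref{sec2}, and the two constructions occupy Sections \ref{sec3} and \ref{sec4}. These three sections can be read independently.

\section{Hypothesis and main results}\label{sec1}

We write $d$ for the arc-length distance on $\T=\mathbb R/\Z$ and $|E|$ for the Lebesgue measure of $E\subset\T$, or for the cardinality of a finite index set. The Lipschitz constants of $h\colon\T^2\to\mathbb R$ in its two variables are $\Lip_1(h)$ and $\Lip_2(h)$. We consider the Markov chain on $\T^N$, $N\ge2$, given by
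\begin{equation}\label{chain}
x_i^{n+1}=a_i(x^n)+\omega_i^n\mod1,\qquad a_i(x):=f(x_i)+\frac1N\sum_{j=1}^Nh(x_i,x_j).
\end{equation}

\begin{hypothesis}\label{A}
The functions $f\colon\T\to\mathbb R$ and $h\colon\T^2\to\mathbb R$ are Lipschitz, and the $\omega_i^n$ are i.i.d.\ with a density $p$ on $\T$. None of $f,h,p$ depends on $N$. For some $c\in(0,1)$ we have $p\ge c$ and
\[
\kappa:=(1-c)L<1,\qquad\text{where } L:=\Lip(f)+\Lip_1(h)+\Lip_2(h).
\]
\end{hypothesis}

The hypothesis of \cite{TT} is slightly stronger: it asks for $p>c$ and $\kappa<\sqrt3/2$. The examples of Theorems \ref{thm2} and \ref{thm3} have $L<3/4$, so they satisfy it after $c$ is decreased.

Let $\cP_N$ be the transfer operator of \eqref{chain}, so that $\cP_N^n\delta_u$ is the law of $x^n$ when $x^0=u$. Let $\pi_{\{1,\dots,K\}}$ denote the marginal on the first $K$ coordinates. We normalize total variation by $\|\mu-\mu'\|_{\TV}=\sup_E|\mu(E)-\mu'(E)|$.

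\begin{definition}
The \emph{mixing time} of the $N$-dimensional chain is
\[
\tau_N:=\min\Big\{n\ge0:\Delta_N(n)\le\frac14\Big\},\qquad
\Delta_N(n):=\sup_{u,v\in\T^N}\|\cP_N^n\delta_u-\cP_N^n\delta_v\|_{\TV}.
\]
\end{definition}

The function $\Delta_N$ is nonincreasing and submultiplicative, and it is within a factor $2$ of the worst-case distance to the invariant measure.

For a probability density $g$ on $\T$, let $g_m$ be the function obtained by averaging $g$ over each dyadic arc of length $2^{-m}$, and put $g_\infty=g$. Define
\[
\cE_m(g):=\int g\log\frac g{g_m},\qquad m\ge0.
\]
Thus $\cE_0(g)=\int g\log g$, and we say that $g$ has \emph{finite entropy} if this is finite.

\begin{theorem}\label{thm1}
Assume Hypothesis \ref{A}.
\begin{enumerate}
\item\label{u1} We have $\log\tau_N=o(N)$.
\item\label{u2} If, for some $\beta\in(0,1)$,
\begin{equation}\label{tail}
\int_{\{p>e^s\}}p=O(s^{-\beta})\qquad\text{as }s\to\infty,
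\end{equation}
then $\tau_N=O(N^{1/\beta})$.
\item\label{u3} If $p$ has finite entropy, then $\tau_N=o(N)$. More precisely, there is $C=C(L,\kappa)$ such that
\begin{equation}\label{entropybound}
\tau_N\le C\big(m+\log N+\cE_0(p)+N\cE_m(p)\big)\qquad\text{for all }m\ge0,\ N\ge2.
\end{equation}
\end{enumerate}
\end{theorem}

Item \eqref{u1} could also be derived from a one-shot coupling. Its interest lies in the next theorem, which shows that it is optimal, and that item \eqref{u2} is optimal up to a logarithmic factor.

\begin{theorem}\label{thm2}
Let $c\in(0,1)$ and $\eta\in(0,1/4)$. In each item below, the system satisfies $p\ge c$ and $\Lip(f),\Lip_1(h),\Lip_2(h)\le\eta$, and $p$ is nonincreasing on $(0,1)$.
\begin{enumerate}
\item\label{l1} Let $\eps_N>0$ tend to $0$, and let $1\le K_N\le N$ be integers tending to infinity. There are a system \eqref{chain} and points $u^{(N)},v^{(N)}\in\T^N$ such that
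\[
\lim_{N\to\infty}\ \min_{1\le n\le e^{\eps_NN}}
\big\|\pi_{\{1,\dots,K_N\}}\big(\cP_N^n\delta_{u^{(N)}}-\cP_N^n\delta_{v^{(N)}}\big)\big\|_{\TV}=1.
\]
In particular $\tau_N\ge e^{\eps_NN}$ for all large $N$.
\item\label{l2} Let $\beta\in(0,1)$. There is a system \eqref{chain} satisfying \eqref{tail} such that $\tau_N\ge(N/\log^5N)^{1/\beta}$ for all large $N$.
\end{enumerate}
\end{theorem}

The densities in Theorem \ref{thm2} are unbounded. Our last result shows that, for bounded densities, the bound $o(N)$ cannot be replaced by any specific sublinear rate.

\begin{theorem}\label{thm3}
Let $\eps_N>0$ tend to $0$, let $\eta\in(0,1/4)$, and let $\nu\ge1$ be an integer. There are $f\in C^\infty(\T)$, $h\in C^\infty(\T^2)$ and a continuous probability density $p$, smooth away from one point, such that
\[
\|f\|_{C^\nu}\le\eta,\qquad\|h\|_{C^\nu}\le\eta,\qquad\|p-1\|_\infty\le\eta,
\]
and $\tau_N\ge\eps_NN$ for infinitely many $N$.
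\end{theorem}

\begin{remark}
If $p$ has bounded variation, then $\cE_m(p)\le\int(p-p_m)^2/p_m\le c^{-1}2^{-m}\operatorname{Var}(p)^2$, so \eqref{entropybound} recovers $\tau_N=O(\log N)$. This order is attained without interaction. Take $h=0$, $f(x)=\eta\sin2\pi x$ and $p(x)=1+\eta\cos2\pi x$ with $\eta>0$ small. The odd function $\varphi=\sin(2\pi f)$ satisfies $\E[\varphi(x_i^{n+1})\mid x^n]=\lambda\varphi(x_i^n)$, where $\lambda=\eta\int\varphi(y)\sin(2\pi y)\,dy>0$. If all coordinates start at $\pm1/4$, then $\sum_i\varphi(x_i^n)$ has mean $\pm N\lambda^n\sin2\pi\eta$ and variance at most $N$. By Chebyshev's inequality, $\tau_N$ is at least of order $\log N$.
\end{remark}

\section{Proof of Theorem \ref{thm1}}\label{sec2}

Put $d_N(x,y)=\frac1N\sum_id(x_i,y_i)$. From \eqref{chain},
\begin{equation}\label{lipa}
|a_i(x)-a_i(y)|\le\big(\Lip(f)+\Lip_1(h)\big)d(x_i,y_i)+\Lip_2(h)\,d_N(x,y),
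\end{equation}
and hence $\frac1N\sum_i|a_i(x)-a_i(y)|\le Ld_N(x,y)$. When $(x',y')$ is a coupling of $\cP_N\delta_x$ and $\cP_N\delta_y$, we write $r=d_N(x,y)$ and $r'=d_N(x',y')$.

The \emph{basic coupling} treats the coordinates independently. With probability $c$ it sends $x_i$ and $y_i$ to the same uniform point. Otherwise it gives them the same noise, drawn from $(p-c)/(1-c)$. This is the splitting of $p$ used in \cite{TT}, and it gives
\begin{equation}\label{basic}
\E\,d(x_i',y_i')\le(1-c)|a_i(x)-a_i(y)|,\qquad \E r'\le\kappa r.
\end{equation}

We need a second coupling, which can reduce the distance by an arbitrarily large factor. In the next three lemmas we fix $\eps\in[0,1)$ and a probability density $g$ of finite entropy with
\begin{equation}\label{component}
p\ge(1-\eps)g,\qquad\text{and we set }\lambda:=(1-\eps)^N.
\end{equation}
For $l\ge1$ let $e_l=\int g_l\log g_l-\int g_{l-1}\log g_{l-1}$. By Jensen's inequality and Fatou's lemma, $\int g_l\log g_l$ increases to $\int g\log g$. Since $\int g_{m'}\log g_m=\int g_m\log g_m$ for $m\le m'\le\infty$, we have $e_l\ge0$ and
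\begin{equation}\label{increments}
\int g_{m'}\log\frac{g_{m'}}{g_m}=\sum_{m<l\le m'}e_l,\qquad \cE_m(g)=\sum_{l>m}e_l\longrightarrow0\quad(m\to\infty).
\end{equation}

Let $H(\rho,\rho')=\|\sqrt\rho-\sqrt{\rho'}\|_2$ be the Hellinger distance between two densities. We recall that $H$ dominates total variation, that $H^2$ is at most the relative entropy, and that $H^2$ is subadditive over products \cite[Section 2.4]{Ts}.

\begin{lemma}\label{hellinger}
For every integer $m\ge0$, every $m'\in\{m,m+1,\dots,\infty\}$ and every $t\in\mathbb R$,
\[
H^2\big(g_{m'},g_{m'}(\cdot+t)\big)\le8\sum_{m<l\le m'}e_l+32|t|\sum_{l=1}^m2^{(m+l)/2}e_l.
\]
\end{lemma}

\begin{proof}
The function $v_l=\sqrt{g_l}-\sqrt{g_{l-1}}$ is constant on dyadic arcs of length $2^{-l}$, and $\|v_l\|_2^2\le e_l$ by \eqref{increments}. If $|t|\le2^{-l}$, then $\|v_l-v_l(\cdot+t)\|_2^2$ equals $|t|$ times the sum of the squared jumps of $v_l$. Therefore
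\[
\|v_l-v_l(\cdot+t)\|_2^2\le4|t|2^le_l,
\]
and this is also true, trivially, for $|t|>2^{-l}$. As $\sqrt{g_m}=1+\sum_{l\le m}v_l$, we get
\[
H\big(g_{m'},g_{m'}(\cdot+t)\big)\le2H(g_{m'},g_m)+2|t|^{1/2}\sum_{l=1}^m2^{l/2}e_l^{1/2}.
\]
By the Cauchy-Schwarz inequality and $\sum_{l\le m}2^{l/2}\le4\cdot2^{m/2}$, the square of the last sum is at most $4\sum_{l\le m}2^{(m+l)/2}e_l$. Squaring and using \eqref{increments} proves the lemma.
\end{proof}

\begin{lemma}\label{jump}
Let $x,y\in\T^N$, and let $m,m'$ be as in Lemma \ref{hellinger}. Suppose that
\begin{equation}\label{smallband}
8\sum_{m<l\le m'}e_l+32Lr\sum_{l=1}^m2^{(m+l)/2}e_l\le\frac1{4N}.
\end{equation}
Then there is a coupling of $\cP_N\delta_x$ and $\cP_N\delta_y$ such that, with the convention $2^{-\infty}=0$,
\[
r'\le2Lr+2^{1-m'}\quad\text{almost surely},\qquad\PP\big(r'\le2^{1-m'}\big)\ge\frac\lambda4.
\]
\end{lemma}

\begin{proof}
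Let $t=a(x)-a(y)\in\mathbb R^N$ and $\rho=g_{m'}^{\otimes N}$. Lemma \ref{hellinger}, \eqref{lipa} and \eqref{smallband} give $H^2(\rho,\rho(\cdot+t))\le1/4$. Hence $\int\min\{\rho,\rho(\cdot+t)\}\ge1/2$.

Draw $\xi$ from $\rho$ and perform one Metropolis step: propose $\xi\pm t$, with a fair random sign, and accept with probability $\min\{1,\rho(\xi\pm t)/\rho(\xi)\}$. The proposal is symmetric, so the outcome $\xi'$ has density $\rho$. Moreover $\xi'-\xi\in\{0,t,-t\}$ and $\PP(\xi'=\xi+t)\ge1/4$.

Given $(\xi,\xi')$, draw the $\omega_i$ independently, with $\omega_i$ distributed according to $g$ conditioned on the dyadic arc of length $2^{-m'}$ containing $\xi_i$. Draw $\omega'$ from $\xi'$ in the same way. If $m'=\infty$, take $\omega=\xi$ and $\omega'=\xi'$. Both $\omega$ and $\omega'$ have density $g^{\otimes N}$. The points $x'=a(x)+\omega$ and $y'=a(y)+\omega'$ always satisfy $r'\le2Lr+2^{1-m'}$. If $\xi'=\xi+t$, then $a(x)+\xi=a(y)+\xi'$, and so $r'\le2^{1-m'}$.

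By \eqref{component}, $p^{\otimes N}\ge\lambda g^{\otimes N}$. Use the above construction with probability $\lambda$. Otherwise give both chains the same noise vector, drawn from the normalization of $p^{\otimes N}-\lambda g^{\otimes N}$; in that case $r'\le Lr$.
\end{proof}

The three items of Theorem \ref{thm1} will follow from different choices of $g$ in the next estimate.

\begin{lemma}\label{key}
There is $C=C(L,\kappa)$ such that, for all $m_0\ge0$ and $N\ge2$,
\[
\tau_N\le C\Big(m_0+\log N+(1-\eps)^{-N}\big(1+\cE_0(g)+N\cE_{m_0}(g)\big)\Big).
\]
\end{lemma}

\begin{proof}
Define
\begin{equation}\label{V}
V(r):=\frac1N\mathbf 1_{\{r>0\}}+\sum_{l\ge1}e_l\min\big\{1,(2^lr/8)^{1/2}\big\},
\end{equation}
and set
\[
\gamma_0=\frac1{4(8+256L)},\qquad\theta=\frac{1-\kappa}{2L+1},\qquad
\gamma=\gamma_0\min\Big\{1-\sqrt\kappa,\frac\theta{16}\Big\}.
\]

\textbf{Step 1: a uniform drift.}
We claim that for all $x\ne y$ there is a coupling with
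\begin{equation}\label{drift}
\E V(r')\le V(r)-\frac{\gamma\lambda}N.
\end{equation}
Let $m$ be the largest integer with $2^mr\le8$. Then $m\ge4$ and $2^{1-m}<r/2$. In $V(r)$, the indicator term and all terms with $l>m$ are at their maximal values, so they cannot increase. The remaining terms add up to
\[
\Lambda:=\sum_{l=1}^me_l(2^lr/8)^{1/2}.
\]
By Jensen's inequality, the corresponding terms of $\E V(r')$ add up to at most $(\E r'/r)^{1/2}\Lambda$.

If $\Lambda>\gamma_0/N$, use the basic coupling. By \eqref{basic}, $V$ decreases in expectation by at least $(1-\sqrt\kappa)\Lambda$, which gives \eqref{drift}.

Suppose now that $\Lambda\le\gamma_0/N$. Let $m'\in\{m,\dots,\infty\}$ be maximal subject to $\sum_{m<l\le m'}e_l\le\gamma_0/N$. Since $r2^{(m+l)/2}\le8(2^lr/8)^{1/2}$, the left side of \eqref{smallband} is at most $(8+256L)\gamma_0/N=1/(4N)$. Use the coupling of Lemma \ref{jump} with probability $\theta$, and the basic coupling otherwise. Then
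\[
\E r'\le\theta(2L+1)r+\kappa r=r,
\]
so the terms with $l\le m$ do not increase in expectation. In addition, the event $\{r'\le2^{1-m'}\}$ has probability at least $\theta\lambda/4$. If $m'=\infty$, then on this event the indicator term drops by $1/N$. If $m'<\infty$, then on this event $2^lr'/8\le1/2$ for all $l\le m'+1$. By the maximality of $m'$, the terms with $m<l\le m'+1$ then drop in total by at least
\[
\Big(1-\frac1{\sqrt2}\Big)\sum_{m<l\le m'+1}e_l\ge\frac{\gamma_0}{4N}.
\]
In both cases \eqref{drift} follows.

\medskip
\textbf{Step 2: coalescence.}
The couplings above are Borel in $(x,y)$, so they can be iterated. Start from any two points and run the basic coupling for $n_0$ steps, where $n_0\le C(m_0+\log N)$ is chosen so that $\kappa^{n_0}\le2^{-m_0}N^{-2}$. Let $r_0$ be the resulting distance. By \eqref{basic}, \eqref{increments} and Jensen's inequality,
\[
N\,\E V(r_0)\le1+N\sum_{l\le m_0}e_l\,(2^{m_0}\kappa^{n_0})^{1/2}+N\sum_{l>m_0}e_l\le1+\cE_0(g)+N\cE_{m_0}(g).
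\]
From then on use the coupling of Step 1 until the chains meet, and keep them together afterwards. Let $r_n$ be the distance after $n$ further steps. The probabilities $\PP(r_n>0)$ are nonincreasing, so summing \eqref{drift} gives $\gamma\lambda n\,\PP(r_n>0)\le N\,\E V(r_0)$. Thus
\[
\Delta_N(n_0+n)\le\frac{1+\cE_0(g)+N\cE_{m_0}(g)}{\gamma\lambda n},
\]
which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
For item \eqref{u3}, take $g=p$ and $\eps=0$ in Lemma \ref{key}. This gives \eqref{entropybound}. Hence $\limsup_N\tau_N/N\le C\cE_m(p)$ for every $m$, and $\cE_m(p)\to0$ by \eqref{increments}.

For the other two items take $m_0=0$ and, for $s>0$,
\[
\eps=\int(p-e^s)_+,\qquad g=\frac{\min\{p,e^s\}}{1-\eps}.
\]
For fixed $s$, Lemma \ref{key} gives $\limsup_NN^{-1}\log\tau_N\le-\log(1-\eps)$. Letting $s\to\infty$ proves item \eqref{u1}. Under \eqref{tail} we have $\eps=O(s^{-\beta})$ and
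\[
\cE_0(g)\le\log\frac1{1-\eps}+\frac1{1-\eps}\int_0^s\Big(\int_{\{p>e^t\}}p\Big)dt=O(s^{1-\beta}).
\]
With $s=N^{1/\beta}$ the factor $(1-\eps)^{-N}$ stays bounded, so $\tau_N=O(Ns^{1-\beta})=O(N^{1/\beta})$.
\end{proof}

\begin{remark}
The condition $K_N\to\infty$ in Theorem \ref{thm2} is necessary. Under the basic coupling, \eqref{lipa} and \eqref{basic} give $\max_i\E|a_i(x^n)-a_i(y^n)|\le L\kappa^n$. Translations are continuous in $L^1$, so for each $\delta>0$ there is $C_\delta$ with $\|p-p(\cdot+t)\|_{\TV}\le\delta+C_\delta|t|$ for all $t$. The $K$-dimensional marginals of two chains at time $n+1$ are therefore within $K(\delta+C_\delta L\kappa^n)$ in total variation. Thus, under Hypothesis \ref{A}, marginals of fixed dimension forget the initial state in a time independent of $N$.
\end{remark}

\section{Proof of Theorem \ref{thm2}}\label{sec3}

We build a sequence of feedback loops. Particles in an arc $R_k$ are sent to the right endpoint of a very short arc $I_k$, and the singular part of the noise pushes them further to the right. If $I_k$ is already occupied, the interaction pulls them slightly to the left, and those that receive an extremely small noise enter $I_k$. In this way an empty $I_k$ tends to stay empty and an occupied $I_k$ tends to stay occupied.

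For $k\ge1$ put
\[
t_k=\frac12+\frac1{4k},\qquad r_k=\frac1{8k(k+1)},\qquad R_k=[t_{k+1},t_{k+1}+r_k],
\]
so that $R_k$ is the left half of $[t_{k+1},t_k]$. Let $f$ be the Lipschitz function that vanishes on $[-1/8,1/2]$ and has slope $0$ on each $R_k$, slope $\eta$ on the rest of $[1/2,3/4]$, and slope $-\eta$ on $[3/4,7/8]$. It is well defined on $\T$ because $\sum_kr_k=1/8$. Its value on $R_k$ is
\[
b_k=\frac\eta{8(k+1)},\qquad\text{and}\qquad b_k-b_{k+1}=\eta r_{k+1}.
\]
Given numbers $\lambda_k\in(0,1/2]$, to be chosen later, define
\[
\ell_k=\eta r_{k+1}\lambda_k,\qquad I_k=(b_k-\ell_k,b_k),\qquad
h(x,y)=-\eta\sum_{k\ge1}d(x,R_k^c)\,d(y,I_k^c).
\]
The $R_k$ are pairwise disjoint, and so are the $I_k$. Hence $\Lip_1(h),\Lip_2(h)\le\eta$. Finally let
\[
p=c+(1-c)q,\qquad Q(t)=\int_0^tq,
\]
where $q$ is a probability density that is nonincreasing on $(0,1/4]$ and zero elsewhere. Note that $q(t)\le1/t$.

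Write $m_k(x)=\frac\eta N\sum_jd(x_j,I_k^c)$. Then
\begin{equation}\label{shift}
a_i(x)=b_k-d(x_i,R_k^c)\,m_k(x)\in[b_k-\ell_k/2,b_k]\qquad\text{if }x_i\in R_k,
\end{equation}
and $a_i(x)=f(x_i)$ if $x_i$ lies in no $R_k$. In particular $0\le a_i\le1/8$. Consequently, given $x^n$, the coordinates of $x^{n+1}$ are independent and each has density exactly $c$ on $[1/2,7/8]$.

\begin{lemma}\label{loop}
Let $k,T\ge1$ and $2\le K\le N$ be integers, and set
\begin{equation}\label{loopparameters}
\sigma=\frac{\eta r_k}{8N},\qquad\delta=\ell_k\sigma^{T+1},\qquad\varpi=\frac12c(1-c)r_kQ(\delta).
\end{equation}
There are $u,v\in\T^N$ such that, for all $1\le n\le T$,
\[
\big\|\pi_{\{1,\dots,K\}}(\cP_N^n\delta_u-\cP_N^n\delta_v)\big\|_{\TV}
\ge1-5NT\lambda_k-Te^{-(N-1)\varpi}-e^{-(K-1)\varpi}.
\]
\end{lemma}

\begin{proof}
We compare the probabilities that one of the first $K$ coordinates lies in $I_k$.

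\medskip
\textbf{Step 1: an empty arc stays empty.}
Start from $v=(0,\dots,0)$, and let $G_n$ be the event that no coordinate of $x^n$ lies in $I_k$. We claim that
\begin{equation}\label{entry}
\PP\big(G_n\cap\{x_i^{n+1}\in I_k\}\big)\le5\lambda_k\qquad\text{for all }i\text{ and }n\ge0.
\end{equation}
The uniform component of the noise contributes at most $\ell_k\le\lambda_k$. For the component $q$ we distinguish three cases.

If $x_i^n\in R_l$ with $l\le k$, then $a_i(x^n)\ge b_k$ on $G_n$, by \eqref{shift} and because $m_k(x^n)=0$. A noise in $(0,1/4]$ then cannot bring the particle into $I_k$.

If $x_i^n\in R_l$ with $l>k$, or $x_i^n\in[-1/8,1/2]$, then $0\le a_i(x^n)\le b_{k+1}$. To reach $I_k$, the noise must lie in an interval of length $\ell_k$ situated to the right of $\eta r_{k+1}/2$. Since $q(t)\le1/t$, this contributes at most $2\lambda_k$.

In the remaining case $x_i^n$ lies in the set $E\subset[1/2,7/8]$ where $f$ has slope $\pm\eta$, and $a_i(x^n)=f(x_i^n)$. This forces $n\ge1$, so $x_i^n$ has density $c$ on $E$, and it is independent of $\omega_i^n$. For each $t$, the set $\{x\in E:f(x)+t\in I_k\}$ has measure at most $2\ell_k/\eta\le2\lambda_k$. This case therefore contributes at most $2\lambda_k$.

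This proves \eqref{entry}. Since $G_0$ holds, the arc $I_k$ is visited by time $T$ with probability at most $5NT\lambda_k$.

\medskip
\textbf{Step 2: an occupied arc stays occupied.}
Let $u_N$ be the midpoint of $I_k$ and let $u_1,\dots,u_{N-1}$ be the midpoint of $R_k$. Start the chain from $u$. Call $i\le N-1$ a \emph{carrier} at time $n$ if
\[
d(x_i^n,R_k^c)\ge r_k/4\qquad\text{and}\qquad\omega_i^n\in(0,\delta].
\]
Conditionally on $x^{n-1}$, or unconditionally if $n=0$, these $N-1$ events are independent and each has probability at least $\varpi$.

We have $m_k(u)=\eta\ell_k/(2N)\ge\ell_k\sigma$. Suppose that $n\le T-1$, that $m_k(x^n)\ge\ell_k\sigma^{n+1}$, and that $i$ is a carrier at time $n$. Since $\delta\le\frac{r_k}8\ell_k\sigma^{n+1}$, formula \eqref{shift} gives
\[
\frac{r_k}8\ell_k\sigma^{n+1}\le b_k-x_i^{n+1}\le\frac{\ell_k}2.
\]
Thus $x_i^{n+1}\in I_k$ and $m_k(x^{n+1})\ge\frac{\eta r_k}{8N}\ell_k\sigma^{n+1}=\ell_k\sigma^{n+2}$.

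Fix $1\le n\le T$. Outside an event of probability $Te^{-(N-1)\varpi}+e^{-(K-1)\varpi}$, there is a carrier at each time $0,\dots,n-1$, and there is a carrier $i\le K-1$ at time $n-1$. By induction, $x_i^n\in I_k$ for this $i$. Together with Step 1, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
It remains to choose $(\lambda_k)$ and $q$. Below, $c'$ denotes positive constants independent of $N$.

\medskip
\textbf{Step 1: almost exponential memory.}
After changing finitely many terms we may assume $\eps_N\le1$. Put
\[
\zeta_N=\sup_{M\ge N}\max\{\eps_M,1/K_M\},\qquad k_N=\lceil\zeta_N^{-1/8}\rceil,\qquad T_N=\lfloor e^{\eps_NN}\rfloor.
\]
Then $1/N\le\zeta_N\le1$, the sequence $\zeta_N$ decreases to $0$, and $r_{k_N}\ge\zeta_N^{1/4}/64$. The sequence $k_N$ takes each value finitely many times. We can therefore choose $(\lambda_k)$ with $\lambda_{k_N}\le N^{-2}T_N^{-1}$ for all $N\ge2$.

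Let $\delta_N$ be the number $\delta$ in \eqref{loopparameters} for $k=k_N$ and $T=T_N$. It does not depend on $q$. Set $\delta_N'=\min_{2\le M\le N}\delta_M$ and $z_N=(\zeta_N/\zeta_2)^{1/4}$, and define
\[
q=\sum_{N\ge2}\frac{z_N-z_{N+1}}{\delta_N'}\,\mathbf 1_{(0,\delta_N']}.
\]
This is a nonincreasing probability density on $(0,1/4]$, and $Q(\delta_N)\ge z_N\ge\zeta_N^{1/4}$. Hence $\varpi\ge c'\zeta_N^{1/2}$. It follows that
\[
K_N\varpi\ge c'\zeta_N^{-1/2}\to\infty,\qquad N\varpi-\log T_N\ge N\big(c'\zeta_N^{1/2}-\zeta_N\big)\to\infty.
\]
All three error terms in Lemma \ref{loop} tend to $0$, which proves item \eqref{l1}.

\medskip
\textbf{Step 2: logarithmic tails.}
Let $Q(t)=(2/\log(1/t))^\beta$ for $0<t\le e^{-2}$, and let $q=Q'$ there and $q=0$ elsewhere. This density is nonincreasing because $\log(1/t)\ge2>1+\beta$. For $s\ge2$, the inequality $p(t)>e^s$ implies $q(t)>e^s$ and so $t<e^{-s}$. Therefore $\int_{\{p>e^s\}}p\le e^{-s}+(2/s)^\beta$, which is \eqref{tail}.

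Take $\lambda_k=e^{-k}$, and apply Lemma \ref{loop} for large $N$ with
\[
K=N,\qquad k=\lceil(2+1/\beta)\log N\rceil,\qquad T=\lfloor(N/\log^5N)^{1/\beta}\rfloor.
\]
Then $NT\lambda_k\le1/N$ and $\log(1/\delta)=O(T\log N)$. Hence
\[
N\varpi\ge\frac{c'N}{(T\log N)^\beta\log^2N}\ge c'\log^2N.
\]
The error terms again tend to $0$, so $\tau_N\ge T+1$ for large $N$. This proves item \eqref{l2}.
\end{proof}

\section{Proof of Theorem \ref{thm3}}\label{sec4}

The notation of this section is independent of that of Section \ref{sec3}. We use the following theorem of G\'acs \cite{Ga86}, in the formulation of \cite[Section 2.5 and Theorem 2.5]{Ga01}.

\begin{theorem}[G\'acs]\label{gacs}
There are an alphabet $\Sigma=\{0,1\}^w$, a rule $\Gamma\colon\Sigma^3\to\Sigma$, a set $\Sigma_+\subset\Sigma$, two configurations $\xi^\pm\in\Sigma^\Z$ and $\eps_*\in(0,1)$ with the following property. Let $(Y^n)_{n\ge0}$ be any process in $\Sigma^\Z$ such that, for all $n\ge0$ and all finite $F\subset\Z$,
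\begin{equation}\label{perturbation}
\PP\big(Y_z^{n+1}\ne\Gamma(Y_{z-1}^n,Y_z^n,Y_{z+1}^n)\text{ for all }z\in F\ \big|\ Y^0,\dots,Y^n\big)\le\eps_*^{|F|}.
\end{equation}
Then, for all $n$, we have $\PP(Y_0^n\in\Sigma_+)>2/3$ if $Y^0=\xi^+$, and $\PP(Y_0^n\in\Sigma_+)<1/3$ if $Y^0=\xi^-$.
\end{theorem}

The system will consist of infinitely many blocks, each designed for one value of $N$. We first fix a frame that keeps the blocks from disturbing each other.

Choose smooth functions $\chi_k\colon\T\to[0,1]$, $k\ge1$, with pairwise disjoint supports in $[1/2,3/4]$, such that $\{\chi_k=1\}$ is an arc of positive length and $\{\chi_k=t\}$ is finite for $0<t<1$. Choose smooth functions $\psi_k\colon\T\to[0,1]$, supported in $\{\chi_k=1\}$ and equal to $1$ on an arc $R_k$ of length $r_k>0$, with $|\{\chi_k=1\}\setminus R_k|\le r_k/32$. Choose $b_k>0$ with
\[
b_1\le\frac1{16},\qquad b_{k+1}\le\frac{b_k}4,\qquad\|b_k\chi_k\|_{C^{\nu+k}}\le\eta2^{-k},
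\]
and put $f=\sum_kb_k\chi_k$. The level set $\{f=b_k\}$ differs from $\{\chi_k=1\}$ by a finite set. We may therefore choose $0<\ell_k\le b_k/8$, with $1/\ell_k$ an integer, so small that
\[
U_k:=\{|f-b_k|\le\ell_k\}\setminus R_k\subset[1/2,3/4]\qquad\text{satisfies}\qquad|U_k|\le\frac{r_k}{16}.
\]
Finally set $J_k=[b_k,b_k+\ell_k]$, $\alpha_1=\eta$ and $\alpha_{k+1}=\alpha_kr_k/16$.

Call a pair $(\phi_k,G_k)$ of smooth functions on $\T$ \emph{admissible} if
\[
0\le\phi_k\le\ell_k,\qquad\|\psi_k\otimes\phi_k\|_{C^{\nu+k}}\le\eta2^{-k},\qquad
\operatorname{supp}G_k\subset J_k,\qquad|G_k|\le1,\qquad\int G_k=0.
\]
For any sequence of admissible pairs define
\begin{equation}\label{system}
h(x,y)=\sum_{k\ge1}\psi_k(x)\phi_k(y),\qquad p=1+\sum_{k\ge1}\alpha_kG_k.
\end{equation}
The arcs $J_k$ are disjoint and accumulate only at $0$, and $\alpha_k\to0$. Hence $f,h,p$ have the regularity and satisfy the bounds required in Theorem \ref{thm3}. Moreover $0\le a_i\le1/8$ and $J_k\subset[0,1/8]$. Thus, given $x^n$, each coordinate of $x^{n+1}$ has density exactly $1$ on $[1/2,3/4]$.

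\begin{lemma}\label{isolation}
Let $x\in\T^N$ and $y\in b_k+J_k$. Then $|p(y-a_i(x))-1|\le\alpha_k$ for every $i$. If $x_i\notin R_k\cup U_k$, then $|p(y-a_i(x))-1|\le\alpha_{k+1}$.
\end{lemma}

\begin{proof}
The point $y-a_i(x)$ lies in $[-1/8,2b_k+\ell_k]$, which meets no $J_l$ with $l<k$. This gives the first bound. If $x_i\notin R_k\cup U_k$, then $|f(x_i)-b_k|>\ell_k$. Either $a_i(x)=f(x_i)$, or $\psi_l(x_i)\ne0$ for some $l$. In the latter case $f(x_i)=b_l$, so $l\ne k$ and $a_i(x)\in[b_l,b_l+\ell_l]$. In both cases $|a_i(x)-b_k|>\ell_k$, and hence $y-a_i(x)\notin J_k$.
\end{proof}

\begin{lemma}\label{block}
For every $k$ there are $N\ge k$ and an admissible pair $(\phi_k,G_k)$ such that the system \eqref{system} has $\tau_N\ge\eps_NN$, whichever admissible pairs are used for the other indices.
\end{lemma}

\begin{proof}
We omit the index $k$ from $b,\ell,r,\alpha,R,U,J,\psi,\phi,G$. Fix an integer $\mu\ge2$ so large that
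\begin{equation}\label{mu}
\eps_1:=2\exp\Big(-\frac{\mu\alpha^2r^2}{96}\Big)\qquad\text{satisfies}\qquad3w\eps_1\le\eps_*^3,
\end{equation}
and put $B=2\mu$ and $M=B^{3w}$. For an integer $T\ge2$ let
\[
S=w(3T+1),\qquad N=\frac{16MS\mu}\ell.
\]
Then $N\ge T$, and $N/T$ stays bounded as $T\to\infty$. We fix $T$ so large that
\begin{equation}\label{Tlarge}
N\ge\max\{k,16/r\},\qquad T\ge\eps_NN,\qquad\frac2N+3Ne^{-Nr^2/128}<\frac1{24}.
\end{equation}
We will arrange that $\tau_N\ge T$.

\medskip
\textbf{Step 1: registers.}
Group the indices $s=1,\dots,S$, called \emph{bits}, into $3T+1$ consecutive \emph{registers} of $w$ bits each. Let $j(s)$ be the register containing $s$. The \emph{inputs} of a register $j\ge4$ are the $3w$ bits of the registers $j-3,j-2,j-1$. Given nonnegative integers $N_1,\dots,N_S$, define
\[
\theta_j=\sum_{t=0}^{3w-1}B^tN_{w(j-4)+1+t}\quad(j\ge4),\qquad\theta_1=\theta_2=\theta_3=0.
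\]

Define an $M$-periodic table $\Theta\colon\Z\to\Sigma$ as follows. Write $\theta\bmod M$ in base $B$ with $3w$ digits, the least significant first. Replace each digit by $1$ if it exceeds $\mu(1+\alpha r/2)$, and by $0$ otherwise. Apply $\Gamma$ to the resulting element of $\Sigma^3$, and call the result $\Theta(\theta)$. Let $\Theta_s(\theta)\in\{0,1\}$ be the component of $\Theta(\theta)$ in the position that $s$ occupies in its register.

\medskip
\textbf{Step 2: the noise and the interaction.}
Let $\delta_0=\ell/(2S)$ and $o_s=b+2(s-1)\delta_0$, so that the arcs $[o_s,o_s+2\delta_0]$, $1\le s\le S$, partition $J$ up to endpoints. We will choose scales $\delta_1,\dots,\delta_S$ such that
\begin{equation}\label{scales}
\delta_{s-1}/\delta_s\text{ is a positive integer multiple of }16MN,\qquad 1\le s\le S.
\end{equation}
Fix a smooth function $\zeta$, compactly supported in $(0,1)$, with $|\zeta|\le1$, $\int\zeta=0$ and $\zeta=1$ on $[1/8,3/8]$. We write the table into the noise by setting $G=0$ outside $J$ and
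\begin{equation}\label{G}
G\big(o_s+\delta_s(l+t)\big)=\Theta_s(-l)\,\zeta(t),\qquad l\in\Z,\quad0\le l<2\delta_0/\delta_s,\quad t\in[0,1].
\end{equation}
This function is smooth, has mean zero and satisfies $|G|\le1$.

Next define
\[
D_s=\Big\{b+o_s+\delta_s(l+t):\ l\in M\Z,\ \ \delta_0/\delta_s\le l<2\delta_0/\delta_s,\ \ t\in[1/4,3/8]\Big\}\subset b+J.
\]
By \eqref{scales}, $D_s$ consists of $\delta_0/(M\delta_s)$ arcs of length $\delta_s/8$, so
\begin{equation}\label{Ds}
|D_s|=\frac{\delta_0}{8M}=\frac\mu N.
\end{equation}
Let $D_s^+$ be the $\delta_sN^{-3}$-neighbourhood of $D_s$. These neighbourhoods are pairwise disjoint, and the set $D^*=\bigcup_s(D_s^+\setminus D_s)$ has measure at most $N^{-3}$. Choose smooth functions $\varphi_s\colon\T\to[0,1]$ equal to $1$ on $D_s$ and to $0$ outside $D_s^+$. Put
\[
\phi=N\sum_{s=1}^SA_s\varphi_s,
\]
where the coefficients $A_s\ge0$ are defined by the following identity of linear forms in $N_1,\dots,N_S$:
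\begin{equation}\label{As}
\sum_{s=1}^SA_sN_s=\sum_{s=1}^S\delta_s\,\theta_{j(s)}.
\end{equation}

The form $\theta_{j(s')}$ involves only variables $N_s$ with $s<s'$, and its coefficients are less than $M$. Therefore $A_S=0$ and $A_s\le2M\delta_{s+1}$ for $s<S$. In particular $0\le\phi\le2MN\delta_2\le\delta_0\le\ell$. The function $\varphi_s$ does not depend on $\delta_{s+1},\dots,\delta_S$. We can thus choose the scales successively, subject to \eqref{scales}, so that
\[
2MN\delta_{s+1}\|\psi\otimes\varphi_s\|_{C^{\nu+k}}\le\frac{\eta2^{-k}}S,\qquad1\le s<S.
\]
The pair $(\phi,G)$ is then admissible.

\medskip
\textbf{Step 3: reading the mean field.}
For $x\in\T^N$ let $N_s(x)$ be the number of coordinates of $x$ in $D_s$, and let $\theta_j(x)\in[0,MN]$ be the corresponding value of $\theta_j$. Define the contents of registers and bits by
\[
Z_j(x)=\Theta(\theta_j(x))\in\Sigma,\qquad\beta_s(x)=\Theta_s(\theta_{j(s)}(x))\in\{0,1\}.
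\]
Call $x$ \emph{regular} if none of its coordinates lies in $D^*$, the number of coordinates in $R$ differs from $rN$ by at most $rN/16$, and the number in $U$ is at most $rN/8$. In this step and the next, $x$ is regular and $x'$ has law $\cP_N\delta_x$. We claim that
\begin{equation}\label{mean}
\big|\E N_s(x')-\mu\big(1+\alpha r\beta_s(x)\big)\big|\le\frac{\mu\alpha r}4,\qquad1\le s\le S.
\end{equation}

Let $x_i\in R$. Then $a_i(x)=b+\bar\phi$, where, by regularity and \eqref{As},
\[
\bar\phi:=\frac1N\sum_{i'=1}^N\phi(x_{i'})=\sum_{s'=1}^S\delta_{s'}\theta_{j(s')}(x)\in[0,\delta_0].
\]
Divide by $\delta_s$. By \eqref{scales}, the terms with $s'<s$ become multiples of $M$, and those with $s'>s$ add up to at most $1/8$. Hence
\[
\bar\phi/\delta_s=\theta_{j(s)}(x)+l_0+t_0,\qquad l_0\in M\Z,\quad t_0\in[0,1/8].
\]
For $y=b+o_s+\delta_s(l+t)\in D_s$ we obtain
\[
y-a_i(x)=o_s+\delta_s\big(l-l_0-\theta_{j(s)}(x)+(t-t_0)\big),\qquad t-t_0\in[1/8,3/8].
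\]
This point lies in $[o_s,o_s+2\delta_0)$, because $0\le\bar\phi\le\delta_0$. By \eqref{G} and the periodicity of $\Theta$,
\[
p(y-a_i(x))=1+\alpha\beta_s(x)\qquad\text{for all }y\in D_s.
\]

Now $\E N_s(x')=\sum_i\int_{D_s}p(y-a_i(x))\,dy$. We use the last identity for the coordinates in $R$, and Lemma \ref{isolation} for the others. By \eqref{Ds} and regularity, the left side of \eqref{mean} is at most $\mu(\alpha r/16+\alpha r/8+\alpha_{k+1})=\mu\alpha r/4$, as claimed.

\medskip
\textbf{Step 4: the probability of faults.}
Say that bit $s$ \emph{fails} if $|N_s(x')-\E N_s(x')|\ge\mu\alpha r/4$. If $s$ does not fail, then \eqref{mean} shows that $N_s(x')<B$, and that $N_s(x')>\mu(1+\alpha r/2)$ exactly when $\beta_s(x)=1$. So if no input of a register $j\ge4$ fails, the counts of its inputs are the base $B$ digits of $\theta_j(x')$, and
\begin{equation}\label{rule}
Z_j(x')=\Gamma\big(Z_{j-3}(x),Z_{j-2}(x),Z_{j-1}(x)\big).
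\end{equation}

Let $E$ be a nonempty set of bits, and let $(\sigma_s)_{s\in E}$ be signs. The variables $X_i=\sum_{s\in E}\sigma_s\mathbf 1_{D_s}(x_i')$ are independent and lie in $[-1,1]$. Their variances add up to at most $\sum_{s\in E}\E N_s(x')\le2\mu|E|$. With $t=\mu\alpha r/4\le\mu$, Bernstein's inequality \cite[Chapter 2]{BLM} gives
\[
\PP\Big(\sum_{i=1}^N(X_i-\E X_i)\ge t|E|\Big)\le\exp\Big(-\frac{t^2|E|}{4\mu+4t/3}\Big)\le\exp\Big(-\frac{\mu\alpha^2r^2}{96}|E|\Big).
\]
A union bound over the signs shows that all bits in $E$ fail with probability at most $\eps_1^{|E|}$.

Any set $F$ of registers $j\ge4$ has a subset $F'$ with $|F'|\ge|F|/3$ whose elements are congruent modulo $3$. The registers in $F'$ have disjoint sets of inputs. If \eqref{rule} is violated throughout $F$, then each register in $F'$ has a failing input. By \eqref{mu},
\begin{equation}\label{faults}
\PP\big(\text{\eqref{rule} is violated for all }j\in F\big)\le(3w\eps_1)^{|F'|}\le\eps_*^{|F|}.
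\end{equation}

\medskip
\textbf{Step 5: simulation of the automaton.}
Consider the backward light cone $\mathcal C=\{(z,n)\in\Z^2:0\le n\le T,\ |z|\le T-n\}$. To $(z,n)\in\mathcal C$ assign the register
\[
\jmath(z,n)=z+2n+T+1\in[3n+1,3T+1].
\]
If $(z,n+1)\in\mathcal C$ and $n\ge0$, then the three registers preceding $\jmath(z,n+1)$ are $\jmath(z-1,n)$, $\jmath(z,n)$ and $\jmath(z+1,n)$.

Define $u^\pm\in\T^N$ as follows. For $|z|\le T$ and each bit $s$ of the register $\jmath(z,0)$, put $B-1$ coordinates in $D_s$ if the corresponding component of $\xi_z^\pm$ is $1$, and none otherwise. This uses at most $SB\le N/8$ coordinates. Put $\lceil rN\rceil$ further coordinates in $R$, and all the others at $7/8$. The points $u^\pm$ are regular, and
\begin{equation}\label{initial}
Z_{\jmath(z,1)}(u^\pm)=\Gamma(\xi^\pm_{z-1},\xi^\pm_z,\xi^\pm_{z+1}),\qquad|z|\le T-1.
\end{equation}

Run the chain from $x^0=u^\pm$. Set $Y^0=\xi^\pm$ and, for $n\ge0$ and $z\in\Z$,
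\[
Y_z^{n+1}=
\begin{cases}
Z_{\jmath(z,n+1)}(x^n)&\text{if }(z,n+1)\in\mathcal C\text{ and }x^0,\dots,x^{n-1}\text{ are regular},\\
\Gamma(Y_{z-1}^n,Y_z^n,Y_{z+1}^n)&\text{otherwise}.
\end{cases}
\]
We check \eqref{perturbation}. For $n=0$ there are no faults, by \eqref{initial}. For $n\ge1$, condition on $x^0,\dots,x^{n-1}$, which determine $Y^0,\dots,Y^n$. If one of these points is not regular, there are no faults at time $n+1$. Otherwise there are none outside $\mathcal C$, and a fault at $(z,n+1)\in\mathcal C$ is precisely a violation of \eqref{rule} with $j=\jmath(z,n+1)$ and $(x,x')=(x^{n-1},x^n)$. Thus \eqref{perturbation} follows from \eqref{faults} and the Markov property, and Theorem \ref{gacs} applies to $Y$.

For $n\ge1$, given $x^{n-1}$, the coordinates of $x^n$ are independent, with densities at most $2$ everywhere and equal to $1$ on $R\cup U$. Since $|D^*|\le N^{-3}$ and $|U|\le r/16$, Hoeffding's inequality gives
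\[
\PP(x^n\text{ is not regular})\le2N^{-2}+3e^{-Nr^2/128}.
\]
By \eqref{Tlarge} and $T\le N$, the identity $Y_0^T=Z_{3T+1}(x^{T-1})$ holds outside an event of probability less than $1/24$. Testing the two laws of $x^{T-1}$ on the set $\{Z_{3T+1}\in\Sigma_+\}$, we find
\[
\big\|\cP_N^{T-1}\delta_{u^+}-\cP_N^{T-1}\delta_{u^-}\big\|_{\TV}>\frac13-\frac2{24}=\frac14.
\]
Hence $\tau_N\ge T\ge\eps_NN$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
For every $k$, use in \eqref{system} the pair given by Lemma \ref{block}. The resulting system has the required regularity and size, and for every $k$ there is $N\ge k$ with $\tau_N\ge\eps_NN$.
\end{proof}

\begin{remark}\label{nogacs}
Theorem \ref{gacs} serves only to remove a logarithmic factor. Take instead $w=1$, $\Gamma(y_{-1},y_0,y_1)=y_0$, $\Sigma_+=\{1\}$, the two constant configurations, and $\eps_*=1/(4T)$. A union bound gives the conclusion of Theorem \ref{gacs} up to time $T$, which is all we used. Now \eqref{mu} holds with $\mu=O(\log T)$, so $N=O(T\log^4T)$ for each fixed $k$. The same proof then yields $\tau_N\ge\eps_NN/\log^4N$ for infinitely many $N$.
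\end{remark}

\end{document}
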